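# FASTER MEMBERSHIP ALGORITHMS FOR MARGINAL INDEPENDENCIES USING SHIFTS OR QUANTUM SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Paz's algorithm decides whether a marginal independence statement follows from $m$ given statements on $n$ variables in $O(mn)$ basic operations on whole statements. We reduce this to $O((m+n)\log n)$ when statements, stored as bit strings, may also be shifted. For $m\ge 2\lceil\log n\rceil$, no deterministic algorithm confined to the basic operations improves on the order $mn$.

We also give a bounded-error quantum algorithm which, with quantum random access to memory, runs in time $\tilde O(n\sqrt m)$. This is sublinear in the size of the $m\times n$ input table, and for $m\ge n$ it is optimal up to logarithmic factors.

## 1. INTRODUCTION

Marginal probabilistic independence has a complete system of three axioms [GPP]. Paz [P] showed that membership in the closure of $m$ statements on $n$ variables can be decided in $O(mn)$ basic operations, each of which compares two statements or deletes variables from one. Counted symbol by symbol, this is $O(mn^2)$ time. The algorithm appeared in [GPP], and its cubic bound is still the one quoted in recent work [HHKL].

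The statements form a table with $mn$ entries, and a classical algorithm that reads one entry at a time needs $\Omega(mn)$ steps (Theorem 12). This paper gives two ways of going below that linear barrier.

The first keeps Paz's convention that an operation on a whole statement has unit cost, and adds one operation, the shift. The bound then drops from $O(mn)$ to $O((m+n)\log n)$ (Theorem 5). Some addition is necessary: with basic operations alone, Paz's bound is optimal for deterministic algorithms when $m\ge2\lceil\log n\rceil$ (Theorem 11).

The second pays for every entry it reads, and uses a quantum computer with random access to memory. It takes time $\tilde O(n\sqrt m)$, and $\tilde O(\sqrt{nN})$ when the input consists of occurrence lists of total length $N\ge n$ (Theorem 10). For tables with $m\ge n$ there is a matching lower bound $\Omega(n\sqrt m)$ (Theorem 13). Inserting Grover search directly into Paz's recursion gives only $\tilde O(n^{3/2}\sqrt m)$. The difficulty is that a statement must be reconsidered up to $n$ times, while for large $m$ there is no time to keep even one counter per statement. Lemma 7 shows how to amortize the repeated inspections without any such record.

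Both algorithms rest on Paz's recursion, which we express through the connected sets of [M] and [PS]. Other borrowed tools are credited where they are used.

## 2. THE PROBLEM

A *statement* is a pair of disjoint subsets of the variables $0,\dots,n-1$. It is *trivial* if one of the subsets is empty. We are given a list $\Sigma$ of statements $S_i=(X_i,Y_i)$, $1\le i\le m$, and a nontrivial target $T=(U,V)$. We must decide whether $T\in\mathbf{cl}(\Sigma)$, the least set which contains $\Sigma$ and the trivial statements and is closed under the following rules. Juxtaposition denotes union.

1. Symmetry: $(X,Y)\to(Y,X)$.
2. Decomposition: $(X,YY')\to(X,Y)$.
3. Mixing: $(X,Y)\ \&\ (XY,Y')\to(X,YY')$.

### Some Notations and Definitions

— $W=U\cup V$, and $Z_i$ is the set of variables *omitted* by $S_i$, that is, those outside $X_i\cup Y_i$.

— $(X,Y)$ *covers* $B$ if $B\subseteq X\cup Y$. It *splits* $B$ if, in addition, both *sides* $B\cap X$ and $B\cap Y$ are nonempty.

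— A nonempty $B\subseteq W$ is *connected* if no $S_i$ splits it. It is *mixed* if it meets both $U$ and $V$.

— A *complete splitting* starts with the single block $W$ and repeatedly replaces a block by its two sides under some $S_i$ that splits it, until all blocks are connected.

— Logarithms are binary, and $\tilde O$ hides a fixed power of $\log(mn)$.

### The Measures of Cost

— *Basic operations.* Sets of variables are held in $n$-bit words. A basic operation loads a constant word, forms a bitwise Boolean combination of two words, or tests a word for zero. Each of Paz's two operations takes $O(1)$ of these. A *shift* moves all bits of a word by a given number of places. In the upper bound we also charge one unit for each ordinary operation on an index or pointer.

— *Lookups.* The input is a table whose entry $(i,v)$ tells which of $X_i,Y_i,Z_i$ contains $v$. More generally, each variable $v$ may have an *occurrence list*: an array of entries of its column, sorted by $i$, which includes every $i$ with $v\notin Z_i$. Any table entry is then found by binary search. We write $d(v)$ for the given length of the list, or for 1 if the list is empty, and $N=\sum_v d(v)$. For the table, $d(v)=m$.

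— *Quantum time* counts elementary gates and memory accesses. The input and the classical working memory may be read in superposition at cost $\tilde O(1)$. Writing to that memory is classical.

## 3. THE ALGORITHMS (INPUT Σ, T)

### The algorithm CUT

By adding unused variables we may assume that $n$ is a power of 2. For a set $C$ of variables, let $x(C),y(C),z(C)$ be the $m$-bit vectors whose $i$th bits tell whether $C$ meets $X_i,Y_i,Z_i$, respectively.

The *tree* of a block $B$ has a node for each dyadic interval $\Delta$ of $\{0,\dots,n-1\}$ that meets $B$. This node stores the three vectors of $B\cap\Delta$. Its children correspond to the halves of $\Delta$, a missing child being nil. The vectors at an inner node are the ORs of those at its children.

1. Compute the vectors of all single variables by transposing the input. Build the tree of $W$.
2. While some block $B$ has not been declared final, compute $x(B)\wedge y(B)\wedge\neg z(B)$. If it is zero, declare $B$ final. Otherwise find a nonzero bit $i$ and replace the tree of $B$ by the two trees Cut(root, $i$).
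3. Answer Yes iff no final block is mixed.

Cut$(q,i)$:

- (a) If $q$ is nil, return (nil, nil).
- (b) If bit $i$ of $y$ at $q$ is 0, return $(q,\text{nil})$. If bit $i$ of $x$ at $q$ is 0, return $(\text{nil},q)$.
- (c) Otherwise apply Cut to the left and right children, obtaining $(l_1,l_2)$ and $(r_1,r_2)$. Replace $q$ by a node with children $l_1,r_1$ and a node with children $l_2,r_2$. Compute their vectors and return these two nodes.

### The algorithm PEEL

We describe here what the algorithm computes. Its quantum implementation is given in Section 4. It keeps an agenda of blocks, initially $\{W\}$, and repeatedly removes a block $A$ from the agenda and calls Peel$(A)$. It answers Yes if all calls return and the agenda is empty.

Peel$(A)$:

1. Choose a *pivot* $p\in A$ uniformly at random. Set $B:=A$ and $t:=0$.
2. (Round $t$.) Set $B_t:=B$. Call $i$ *new* if $S_i$ covers $B_t$ and either $t=0$ or $S_i$ does not cover $B_{t-1}$. Go through the new indices in increasing order. Whenever $S_i$ splits the current $B$, remove from $B$ the side not containing $p$, and put that side on the agenda.
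3. If $B\ne B_t$, increase $t$ by 1 and go to Step 2. Otherwise declare $B$ final. If $B$ is mixed, halt with the answer No. If not, return.

The first lemma is Paz's correctness argument in the form we need. Its proof is included for completeness.

**Lemma 1:** For any complete splitting, $T\in\mathbf{cl}(\Sigma)$ iff none of the resulting blocks is mixed.

**Proof:** Suppose that $C$ is connected and mixed. The statements that do not split $C$ include $\Sigma$ and the trivial statements, and are closed under symmetry and decomposition. They are also closed under mixing. Indeed, if $(X,YY')$ splits $C$, then $(XY,Y')$ splits $C$ when $C$ meets $Y'$, and $(X,Y)$ splits $C$ otherwise. Since $T$ splits $C$, it is not in the closure.

Suppose that no resulting block is mixed. We show that $(U\cap B,V\cap B)\in\mathbf{cl}(\Sigma)$ for every block $B$ that occurs. For the resulting blocks this statement is trivial. Let $B$ be split into two blocks whose statements $(U_1,V_1)$ and $(U_2,V_2)$ are in the closure.

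Decomposition and symmetry, applied to the splitting statement, give $(U_1V_1,U_2V_2)$. Mixing then gives $(U_1,V_1U_2V_2)$ and $(U_2,V_2U_1V_1)$. The second yields $(V_1V_2,U_2)$, and the first yields $(V_1V_2U_2,U_1)$. Mixing these gives $(V_1V_2,U_1U_2)$, which is the required statement up to symmetry. Finally take $B=W$. □

**Lemma 2:** CUT performs a complete splitting.

**Proof:** Bit $i$ of the vector in Step 2 is 1 exactly when $S_i$ splits $B$. In that case $S_i$ covers $B$, so case (b) applies precisely to the nodes whose set lies in one side. By induction on the height, Cut returns the trees of $B\cap X_i$ and $B\cap Y_i$. □

**Lemma 3:** Every block declared final by PEEL is connected.

**Proof:** Let $B_t$ be final and let $S_i$ cover it. Then $i$ was new in the first round $s\le t$ for which $S_i$ covers $B_s$. After its turn in that round, $B$ was contained in $X_i$ or in $Y_i$. Since $B$ only shrinks, $S_i$ does not split $B_t$. □

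**Theorem 4:** Both algorithms terminate with the correct answer, whatever pivots are chosen.

**Proof:** There are at most $|W|-1$ splits, and every round of a call to Peel except the last makes a split. Hence both algorithms terminate. By Lemmas 2 and 3, each performs a complete splitting, except that PEEL stops as soon as it finds a connected mixed block. Lemma 1 applies. □

## 4. THE COMPLEXITY OF THE ALGORITHMS

### The cost of CUT

Put $h=\lceil m/n\rceil$, so that an $m$-bit vector occupies $h$ words.

Step 1 transposes $3h$ bit matrices of order $n$, padded if necessary. We use the method of [E]. Stage $b$, for $0\le b<\log n$, exchanges bit $b$ of the row number of each entry with bit $b$ of its column number. For each pair of rows whose numbers differ only in bit $b$, this takes $O(1)$ maskings and shifts by $2^b$. Thus Step 1, including the construction of the tree, costs $O(hn\log n)$.

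For Step 2 we count nodes, reversing the folklore analysis of merging segment trees. On any one level, the nodes of all current trees represent disjoint nonempty sets. So there are never more than $n(1+\log n)$ nodes. Each execution of case (c) increases their number by one, and nothing decreases it. Hence case (c) is executed $O(n\log n)$ times, at a cost of $O(h)$ each. Every other call of Cut is made directly by one of these executions and costs $O(1)$.

Fewer than $2n$ blocks are examined. For each, forming the vector and finding a nonzero word costs $O(h)$, and locating a bit in that word by binary search costs $O(\log n)$. Step 3 traverses the final trees in $O(n\log n)$ operations. Since $hn\le m+n$, we have proved:

**Theorem 5:** CUT decides membership deterministically in $O((m+n)\log n)$ basic operations, shifts and index operations.

### The cost of PEEL

We begin with two combinatorial lemmas. The first is the familiar quicksort argument.

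**Lemma 6:** For each $v\in W$, the expected number of calls Peel$(A)$ with $v\in A$ is at most $2(1+\log n)$.

**Proof:** Fix $A\ni v$. Let $A=C_0\supset C_1\supset\cdots$ be the successive values that $B$ would take with pivot $v$, and let $C_l$ be the last one of size greater than $|A|/2$. The pivot affects a call only through the choice of the side to keep. So any pivot in $C_l$ produces the same run until $C_l$ is split or declared final. After that, every block containing $v$ which is put on the agenda has size at most $|A|/2$.

The pivot lies in $C_l$ with probability greater than $1/2$, whatever happened earlier. This event can occur in at most $1+\log n$ calls containing $v$, and the bound follows. □

Now fix a call. Store $A$ in an array of length $a=|A|$, and measure the distance between variables by their positions in this array. For $t\ge1$ let $R_t=B_{t-1}\setminus B_t$, also stored in an array. The sets $R_t$ are nonempty and pairwise disjoint.

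In round $t\ge1$, an index $i$ is new iff $Z_i$ meets $R_t$ and misses $B_t$. To check this, we look for an omitted variable in $R_t$, and then search outward from it for an omitted variable in $B_t$. The following weights measure the length of this search.

If $Z_i$ misses $R_t$, put $g_t(i)=0$. Otherwise let $z_t(i)$ be the first element of $R_t$ that lies in $Z_i$. Let $g_t(i)$ be its distance from the nearest element of $Z_i\cap B_t$, or $a$ if there is no such element. Define

$$c_0(i)=a,\qquad c_t(i)=|R_t|+g_t(i)\quad(t\ge1).$$

All weights are at least 1, and an index that is new in round $t$ has $c_t(i)\ge a$.

**Lemma 7:** For every $i$, $\ \sum_t c_t(i)\le a(4+\ln a)$.

**Proof:** Let $t<t'$ be rounds in which $z_t(i)$ and $z_{t'}(i)$ are defined. Then $z_{t'}(i)\in Z_i\cap B_t$, so these two variables are at distance at least $g_t(i)$.

Consequently, if $g$ is the $l$th largest of the nonzero numbers $g_t(i)$, the array has $l$ positions at pairwise distance at least $g$. Thus $g\le a/(l-1)$ for $l\ge2$, while $g\le a$ for $l=1$. There are at most $a$ such numbers, so $\sum_t g_t(i)\le a(2+\ln a)$. Finally, $c_0(i)+\sum_t|R_t|\le2a$. □

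We use Grover search in the following form [G, BBHT]. Whether a predicate on $l$ positions is true somewhere can be decided, with error at most $\varepsilon$, using $O(\sqrt l\log(1/\varepsilon))$ evaluations and $\tilde O(1)$ further gates per evaluation.

We take $\varepsilon=(mn)^{-c}$ for a large constant $c$. For predicates computable in time $\tilde O(1)$, doubling and binary search then find the next true position, or the end of the array, in time $\tilde O(\sqrt g)$, where $g$ is the distance to it. By the Cauchy–Schwarz inequality, all $s\ge1$ true positions can be listed in time $\tilde O(\sqrt{ls})$. For now we treat these routines, and the sampling decisions below, as free of error. The errors are accounted for after Lemma 9.

The next lemma is a form of Ambainis's variable-time search [A2], with the repeated tripling of amplitudes used in [AKV]. We prove it because we need a bound on time, valid also when there is no solution and no advance estimate of the cost.

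**Lemma 8:** Let $I\supseteq G_0\supseteq\dots\supseteq G_J$, where $I$ is an array of indices, $|I|\le2m$ is a power of 2, and $J=O(\log n)$. Suppose that membership in $G_j$ can be tested in quantum time $\tilde O(2^j)$. Suppose that $M\ge|I|$ and $M\ge4^j|G_{j-1}|$ for $1\le j\le J$. Then one can decide whether $G_J$ is empty in quantum time $\tilde O(\sqrt M)$, without knowing $M$.

**Proof:** Let $K$ be the least integer with $3^K>2\sqrt{|I|}$, and let $\delta=1/(6K)$. We maintain counters $j,k$ and a circuit preparing a state $\psi$ over $I$ in which all members of $G_j$ have the same amplitude $\alpha$. Initially $j=k=0$, the state is uniform, and $\alpha=|I|^{-1/2}$.

Let $q=\alpha^2|G_j|$. Prepare and measure $\psi$ a total of $O(\delta^{-1}\log(1/\varepsilon))$ times, and compare the frequency of $G_j$ with $3\delta/2$. By the Chernoff bound, we obtain one of the following two conclusions with error at most $\varepsilon$.

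- *$q\ge\delta$.* If $j=J$, answer "nonempty". Otherwise increase $j$.
- *$q\le2\delta$.* Extend the circuit by a sign change on $G_j$, followed by the reflection $2|\psi\rangle\langle\psi|-\mathrm{Id}$. This replaces $\alpha$ by $(3-4q)\alpha$. Increase $k$. If now $k=K$, answer "empty".

Repeat until an answer is given, which takes at most $J+K$ repetitions.

The answer "nonempty" is clearly correct. Since $(1-8\delta/3)^K\ge1-8K\delta/3>1/2$, we always have

$$\frac{3^k}{2\sqrt{|I|}}\le\alpha\le\frac{3^k}{\sqrt{|I|}}.$$

At $k=K$ a member of $G_j$ would have amplitude greater than 1. So $G_j$, and with it $G_J$, is empty, and the second answer is correct too.

For the time bound, we claim that throughout

$$2^j\le3^k\sqrt{M/(\delta|I|)}.$$

This holds at the start and is preserved when $k$ increases. When the first counter increases from $j-1$ to $j$, it follows from

$$\delta\le\alpha^2|G_{j-1}|\le\frac{9^k}{|I|}\cdot\frac{M}{4^j}.$$

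An extended circuit uses the previous circuit or its inverse three times, together with one sign change on $G_j$ and $\tilde O(1)$ other gates. So the circuit costs $\tau_k$ satisfy

$$\tau_0=\tilde O(1),\qquad\tau_{k+1}\le3\tau_k+\tilde O\big(3^k\sqrt{M/|I|}\big).$$

Hence $\tau_k=\tilde O\big((k+1)3^k\sqrt{M/|I|}\big)$. Since $3^K\le6\sqrt{|I|}$, each preparation and each membership test costs $\tilde O(\sqrt M)$. Only $\tilde O(1)$ samples are taken in all. □

**Lemma 9:** A call Peel$(A)$ with pivot $p$ can be carried out in quantum time $\tilde O\big(a\sqrt{d(p)}\big)$.

**Proof:** Label each position of $A$ with the round, if any, in which it was removed. The labels determine membership in $B$, $B_t$ and $R_t$. Maintaining them and the arrays, and checking whether the final block is mixed, costs $\tilde O(a)$ in all.

Every new index occurs in the list of $p$, because $p\in B_t$. Regard this list as padded with statements $(\emptyset,\emptyset)$ to a length $d\le2d(p)$ which is a power of 2. Execute each round by applying the following procedure to the whole list.

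> Sweep$(I)$: Test whether some new $i\in I$ splits the current $B$. If none does, return. Otherwise, if $I=\{i\}$, perform the split, and if $|I|>1$, sweep the left half of $I$ and then the right half.

This makes exactly the splits of Step 2, in the same order.

*The cost of one test.* Let $J$ be least with $4^J\ge a$. Let $G_J$ consist of the new $i\in I$ for which $S_i$ splits $B$, and for $j<J$ put

$$G_j=\{i\in I:c_t(i)>4^j\}.$$

These sets are nested, because new indices have weight at least $a$. Membership in $G_J$ is decided by at most four Grover searches over $A$, for elements of $Z_i\cap R_t$, $Z_i\cap B_t$, $X_i\cap B$ and $Y_i\cap B$. This takes time $\tilde O(2^J)$.

Let $j<J$. If $t=0$ or $|R_t|>4^j$, then $G_j=I$. Otherwise search $R_t$ for $z_t(i)$. If it does not exist, then $i\notin G_j$. If it does, then $i\in G_j$ iff no element of $Z_i\cap B_t$ lies within distance $4^j-|R_t|$ of it. Both searches range over $O(4^j)$ positions and take time $\tilde O(2^j)$.

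Lemma 8 therefore applies with $M=4\sum_{i\in I}c_t(i)$.

*The cost of all tests.* Let $s$ be the number of splits in the call. Then $s<a$, and there are at most $s+1$ rounds. Also $s\le d$, since each index is new at most once.

A positive test of $I$ leads to a split by a member of $I$, so there are at most $s(1+\log d)$ positive tests. Every test either begins a round or concerns a half of an interval that tested positive. Thus there are $\tilde O(a)$ tests.

In each round an index takes part in at most $1+\log d$ tests. By Lemma 7, the values of $M$ over all tests add up to at most

$$4(1+\log d)\,d\,a(4+\ln a)=\tilde O(ad).$$

By Cauchy–Schwarz, the tests together cost $\tilde O(\sqrt{a\cdot ad})=\tilde O(a\sqrt d)$.

*The cost of the splits.* A removed side $D$ is listed in time $\tilde O(\sqrt{a|D|})$. The $s$ removed sides are disjoint subsets of $A$. Listing all of them therefore costs $\tilde O(a\sqrt s)$, and $s\le d$. □

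Averaged over the pivot, the cost of Peel$(A)$ is $\tilde O\big(\sum_{v\in A}\sqrt{d(v)}\big)$. By Lemma 6, the expected cost of an error-free run is $\tilde O\big(\sum_{v\in W}\sqrt{d(v)}\big)$. Stop the algorithm at ten times this bound. By Markov's inequality, this interrupts an error-free run with probability at most $1/10$.

It remains to account for the errors. Each test of membership in $G_j$ computes a fixed Boolean function of $i$, with error $\tilde O(\varepsilon)$. Running it reversibly on fresh work qubits, changing the sign according to its result, and undoing it implements the exact sign change to within $\tilde O(\sqrt\varepsilon)$ in norm. These deviations, and the error probabilities of the measured searches and sampling decisions, add up over a number of uses polynomial in $mn$. For large enough $c$ they change the probability of success by at most $1/10$. We obtain:

**Theorem 10:** With quantum random access to memory, PEEL decides membership with probability at least $2/3$ in time

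$$\tilde O\Big(\sum_{v\in W}\sqrt{d(v)}\Big).$$

In particular, it takes time $\tilde O(\sqrt{nN})$ on occurrence lists and $\tilde O(n\sqrt m)$ on a table.

## 5. THE COMPLEXITY OF THE PROBLEM

The first lower bound uses the rank method of communication complexity [MS].

**Theorem 11:** Let $m\ge2\lceil\log n\rceil$. A deterministic membership algorithm that accesses the statements only through basic operations needs at least $\lfloor n/2\rfloor m/4$ of them in the worst case, even if all other computation is free.

**Proof:** Put $k=\lfloor n/2\rfloor$ and $\mu=m-\lceil\log k\rceil$, so that $\mu-1\ge m/2$. Let $U=\{u_0,\dots,u_{k-1}\}$ and $V=\{v_0,\dots,v_{k-1}\}$. For each of the $\lceil\log k\rceil$ bit positions, take the statement which puts both $u_j$ and $v_j$ on the side given by that bit of $j$. Given sets $E_j,F_j\subseteq\{1,\dots,\mu\}$, add the statements

$$\big(\{u_j:i\in E_j\},\ \{v_j:i\in F_j\}\big),\qquad1\le i\le\mu.$$

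The first group splits $W$ into the pairs $\{u_j,v_j\}$. By Lemma 1, the answer is Yes iff $E_j\cap F_j\ne\emptyset$ for every $j$.

Let one player know the sets $E_j$ and hold the $U$-part of every word. Let a second player know the sets $F_j$ and hold the rest. They can load constants and form Boolean combinations without communicating, and can test for zero by exchanging two bits. An algorithm with at most $\tau$ tests thus partitions the matrix of answers into at most $4^\tau$ constant rectangles. That matrix therefore has real rank at most $4^\tau$.

The 0–1 matrix of the relation $E\cap F=\emptyset$ is the $\mu$th Kronecker power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, so it has rank $2^\mu$. Its complement has rank at least $2^\mu-1\ge2^{\mu-1}$. The matrix of answers is the $k$th Kronecker power of this complement. Hence $2\tau\ge k(\mu-1)\ge km/2$. □

The next bound is the standard one for an OR of ANDs. It shows that Theorem 10 has no classical counterpart.

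**Theorem 12:** A randomized classical membership algorithm with error at most $1/3$ needs at least $m(n-1)/12$ table lookups in the worst case.

**Proof:** Let $U=\{u\}$, let $|V|=\ell=n-1$, and let $S_i=(U,V\setminus H_i)$, where the $H_i$ are independent uniform singletons of $V$. Then $W$ is connected and the answer is No. Emptying one uniformly chosen $H_i$ changes the answer to Yes. With the same coin tosses, the two runs differ only if the first sees the omitted entry in the chosen row. So the first run must see at least $m/3$ omitted entries on average.

Suppose that it makes at most $q$ lookups. Each of the first $\lceil\ell/2\rceil$ distinct lookups in a row finds the omitted entry with conditional probability at most $2/\ell$. At most $2q/\ell$ rows receive more lookups than that. Hence $m/3\le4q/\ell$. □

For the quantum bound we use Theorem 6 of [A1], in the following form. Suppose that a relation joins some Yes inputs to some No inputs, and that each of these inputs has at least $\lambda$ neighbors. Let $l_{\xi,b}$ count the neighbors of $\xi$ which differ from it at bit $b$. If $l_{\xi,b}\,l_{\eta,b}\le L$ whenever neighbors $\xi,\eta$ differ at $b$, then every bounded-error quantum algorithm makes $\Omega(\lambda/\sqrt L)$ queries.

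**Theorem 13:** For $m,n\ge8$, a quantum membership algorithm with error at most $1/3$ needs $\Omega\big(\sqrt{mn\min(m,n)}\big)$ table lookups. For $m\ge n$ this is $\Omega(n\sqrt m)$.

**Proof:** Put

$$k=\lfloor\min(m,n)/8\rfloor,\qquad r=\lfloor(m-2)/(4k)\rfloor,\qquad\ell=n-2k-3.$$

Then $r\ge1$, $r=\Omega(m/k)$ and $\ell=\Omega(n)$. The set $W$ consists of a variable $u$, variables $a_{j,b}$ for $0\le j\le k$ and $b\in\{0,1\}$, and $\ell$ further variables called *pads*. The target is $(\{u\},W\setminus\{u\})$. For $v\notin Z$ write

$$[Z\Rightarrow v]=\big(W\setminus(Z\cup\{v\}),\ \{v\}\big).$$

Let $\Sigma$ consist of $[\emptyset\Rightarrow a_{0,0}]$, of $[\{a_{k,1}\}\Rightarrow u]$, and of

$$\big[\{a_{j-1,b}\}\cup H_{j,e,\rho}\Rightarrow a_{j,b\oplus e}\big]\qquad(1\le j\le k;\ \ b,e\in\{0,1\};\ \ 1\le\rho\le r),$$

filled up to length $m$ with trivial statements. The $H_{j,e,\rho}$ are sets of pads. For each $j$, exactly one of the $2r$ sets is empty and the others are singletons. Let $e_j$ be the middle index of the empty one. Put $\pi_0=0$ and $\pi_j=e_1\oplus\dots\oplus e_j$.

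We claim that the answer is Yes iff $\pi_k=1$. The variables $a_{0,\pi_0},\dots,a_{k,\pi_k}$ can be split off from $W$ one after another. Let $C$ be the remaining block. If $\pi_k=1$, then $u$ can be split off as well, and no mixed block is left.

Suppose that $\pi_k=0$. A statement $[Z\Rightarrow v]$ can split $C$ only if $Z\cap C=\emptyset$ and $v\in C$. The first two statements fail this condition. For the others, since $C$ contains all pads, $Z\cap C=\emptyset$ forces $e=e_j$ and $b=\pi_{j-1}$, and then $v=a_{j,\pi_j}\notin C$. So $C$ is connected and mixed. Lemma 1 proves the claim.

Each table entry depends on at most one of the bits "this pad lies in $H_{j,e,\rho}$". It therefore suffices to bound the number of queries to these bits. Obtain a neighbor of an input by choosing $j$, putting one pad into the empty set with first index $j$, and emptying one of the $r$ sets $H_{j,1-e_j,\rho}$. This relation is symmetric and changes $\pi_k$. Every input has $\lambda=kr\ell$ neighbors.

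Let two neighbors differ at a bit. In the input where the bit is 0, exactly $r$ neighbors change it, one for each choice of the set to be emptied. In the input where it is 1, exactly $\ell$ neighbors change it, one for each choice of the inserted pad. Thus $L=r\ell$, and the bound is $\Omega(k\sqrt{r\ell})=\Omega(\sqrt{kmn})$. □

## 6. REMARKS

1. The lists in Section 5 may contain repeated or trivial statements. This can be avoided with $\lceil\log m\rceil+2$ extra variables outside $W$. Put one in every $X_i$ and one in every $Y_i$, and use the others to write $i-1$ in binary inside $X_i$. By Lemma 1 the answers do not change. For $m$ polynomial in $n$, the asymptotic lower bounds therefore hold for sets of distinct nontrivial statements.

2. Classically, the outward search decides whether $i$ is new with $O(c_t(i))$ table lookups. By Lemmas 6 and 7, PEEL then runs in expected time $\tilde O(N)$ on read-only input. Its working memory is $O(n)$ indices, however large $\Sigma$ is.

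3. Let $\Sigma'$ be a second list, of $m'$ statements. A Grover search over $\Sigma'$, with PEEL as the test and its error reduced by repetition, decides whether $\mathbf{cl}(\Sigma')\subseteq\mathbf{cl}(\Sigma)$ using $\tilde O(n\sqrt{mm'})$ quantum table lookups. The same bound holds for equality of closures. Both problems are considered in [P].

4. Given Horn rules $Z\Rightarrow v$ with $v\notin Z$, add a variable that occurs in no rule and form the statements $[Z\Rightarrow v]$. A complete splitting removes exactly the derivable atoms from the block of the added variable. So an atom $u$ is derivable iff $(\{u\},W\setminus\{u\})$ is in the closure. The instances of Theorem 13 are also Horn rules, from which $u$ is derivable iff $\pi_k=1$. Hence deduction from a table of $m\ge n$ Horn rules on $n$ atoms has quantum complexity $n\sqrt m$, up to logarithmic factors. The classical algorithm [DG] takes linear time.

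5. Two questions remain. Theorem 11 is proved only for deterministic algorithms. For $m$ much smaller than $n$, there is a gap between the quantum bounds $\Omega(m\sqrt n)$ and $\tilde O(n\sqrt m)$.
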